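# On the exact convergence rate of a $q$-random coordinate constrained algorithm for non-convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the convergence rate of a coordinate descent algorithm that minimizes a smooth non-convex function of $n$ bounded variables under one linear equation, updating $q$ random variables at a time. The known rate concerns a stationarity measure damped by the factor $\binom{n-1}{q-1}$. We replace this factor by $(n-1)/(q-1)$, which is optimal within a factor $\sqrt2$. For a sum constraint, we show that an explicit flow problem gives the expected model decrease at every feasible point within a factor six. This yields faster rates, which we complement with lower bounds. On the feasible set of the densest $k$-subgraph relaxation, the worst-case number of iterations needed to reach a small Frank–Wolfe gap $\varepsilon$ is of exact order $(nk/q+n^2/q^2)\,\varepsilon^{-2}$.

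## 1 Introduction

When a problem has millions of variables, the dependence of a complexity bound on the dimension matters as much as its dependence on the accuracy. This is especially true of coordinate descent (CD) methods, whose cheap iterations pay off only if not too many are needed.

For convex problems with separable constraints, the iteration count of random CD is proportional to $n$, see Nesterov [12] and Richtárik and Takáč [15]. Necoara, Nesterov and Glineur [10] obtained a factor of order $n/q$ for updates of $q$ variables under a sum constraint without bounds. With bounds, Necoara and Patrascu [11] obtained a factor $n^2$ for random pairs. Greedy rules [3, 9, 14, 17] inspect the whole gradient, and almost cyclic rules [6, 8] rely on a variable lying strictly between its bounds.

For non-convex problems, Patrascu and Necoara [13] analyzed random pairs, and Yuan, Yuan and Sun [21] bounded the length of random block steps. Ghaffari-Hadigheh, Sinjorgo and Sotirov [7] introduced the $q$-random coordinate constrained descent ($q$-RCCD) algorithm. Their main result [7, Theorem 4.11] is

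$$\min_{0\le j\le m}E\big[M(x^j;\mu)^2\big]\le \frac{2n\Delta}{q(m+1)},\qquad \mu=\binom{n-1}{q-1}. \tag{1.1}$$

Here $\Delta$ is the initial optimality gap, and $M(x;\alpha)$ is the length of a projected gradient step whose stepsize has been divided by $\alpha$. If all Lipschitz constants equal $L$, then (1.1) gives $O(\mu^2(n/q)L\Delta/\varepsilon^2)$ iterations for bringing the usual projected gradient norm $G$ below $\varepsilon$. For $n=2048$ and $q=100$, a setting tested in [7], $\mu$ exceeds $10^{170}$.

We prove the following results for the same algorithm.

1. Under the assumptions of [7], inequality (1.1) holds with $(n-1)/(q-1)$ in place of $\mu$ (Theorem 4.3). This value is optimal within a factor $\sqrt2$ (Proposition 5.1). The iteration count for $G$ becomes $O((n/q)^2L\Delta/\varepsilon^2)$.
2. For a sum constraint, one convex flow problem describes the expected model decrease at every point within a factor six (Proposition 4.2).
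3. The factor $(n/q)^2$ then improves to $n/q+n^2/(q^2r)$ while $r$ variables are away from their bounds. It improves to $n/q$ at moderate accuracy, wherever the iterates lie (Theorem 4.5).
4. For the Frank–Wolfe gap, which is the measure reported in the experiments of [7], the factor is $(n/q)D^2+(n/q)^2w^2$. Here $D$ is the diameter of the feasible set and $w$ is the largest width of the box (Theorem 4.6).
5. On the feasible set of the densest $k$-subgraph relaxation, the factors $(n/q)^2$, $n/q+n^2/(q^2r)$ and $(n/q)D^2+(n/q)^2w^2$ are attained up to absolute constants (Theorem 5.3 and Corollary 5.4).

Our first result uses the conformal decompositions of Rockafellar [16], as do [7, 11, 13, 17]. The flow problem is inspired by relaxation and contention resolution in stochastic packing, see e.g. [5]. Our hard instance adapts the idea behind Whitney's example [20]. Fixed-dimensional lower bounds for finding stationary points go back to Vavasis [18], and [22, 23] contain recent ones for general algorithms. Our lower bounds concern only $q$-RCCD, and their purpose is to settle the dependence on $n$, $q$ and the feasible set.

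Section 2 recalls the algorithm. Section 3 compares stationarity measures and introduces the flow problem. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

## 2 The $q$-random coordinate constrained descent algorithm

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, $a,e,g\in\mathbb R^n$ and $b\in\mathbb R$. We consider

$$f^*=\min_{x\in P}f(x),\qquad P=\{x: a^\top x=b,\ e\le x\le g\}\neq\emptyset .$$

Fix $2\le q<n$. We work under the smoothness assumption of [7].

**Assumption 1.** For each $J\subseteq[n]$ with $|J|=q$ there is $L_J>0$ such that $\|\nabla_Jf(x+s)-\nabla_Jf(x)\|\le L_J\|s\|$ for all $x$ and all $s$ supported on $J$.

For $x\in P$, put $S(x)=P-x$, and let $S_J(x)$ be the set of vectors in $S(x)$ supported on $J$. Define the model decrease

$$H_J(x)=\max_{s\in S_J(x)}\Big\{-\langle\nabla f(x),s\rangle-\frac{L_J}2\|s\|^2\Big\}\ge0,$$

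and denote the maximizer by $d_J(x)$.

**Algorithm 1** ($q$-RCCD [7]). Start from $x^0\in P$. For $m=0,1,\dots$, draw a $q$-subset $J_m$ of $[n]$ uniformly and independently of the past, and set $x^{m+1}=x^m+d_{J_m}(x^m)$.

Let $H(x)=E_J[H_J(x)]$, and let $\Delta\ge f(x^0)-f^*$. Assumption 1 gives $f(x^{m+1})\le f(x^m)-H_{J_m}(x^m)$, and hence

$$\sum_{m\ge0}E[H(x^m)]\le\Delta. \tag{2.1}$$

For $X\subseteq P$, let $N(X)$ be the expected total number of indices $m$ with $x^m\in X$. It bounds the expected time of the first exit from $X$. By (2.1),

$$N(X)\le \Delta\big/\inf\nolimits_{X}H. \tag{2.2}$$

Our upper bounds use the algorithm only through (2.1). They therefore also hold if $f$ is minimized exactly over the sampled variables.

### 2.1 Notation

We put $L=\max_JL_J$ and

$$p=\frac{q(q-1)}{n(n-1)},\qquad \nu=\frac{n-1}{q-1}.$$

Thus $p$ is the probability that $J$ contains a given pair, $p\nu=q/n$, and $(n/q)^2\le1/p\le2(n/q)^2$. As in [7], we set $\Gamma_i=E[L_J\mid i\in J]$ and $\|s\|_\Gamma^2=\sum_i\Gamma_is_i^2$. The positive and negative parts of $s$ are $s^+,s^-\ge0$. The indicator vector of a set $R$ is $\mathbf 1_R$, and $\mathbf 1=\mathbf 1_{[n]}$.

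## 3 Stationarity measures

For $x\in P$ and $\alpha>0$, let $d_{\alpha\Gamma}(x)$ minimize $\langle\nabla f(x),s\rangle+\frac\alpha2\|s\|_\Gamma^2$ over $S(x)$. Let $d(x)$ minimize $\langle\nabla f(x),s\rangle+\frac L2\|s\|^2$ over $S(x)$. The measures

$$M(x;\alpha)=\|d_{\alpha\Gamma}(x)\|_\Gamma,\qquad G(x)=L\|d(x)\|,\qquad \widetilde M(x)=\max_{s\in S(x)}-\langle\nabla f(x),s\rangle$$

all vanish exactly at the stationary points. The last one is the Frank–Wolfe gap. The measure $M_q(x,\Gamma)$ of [7] is $M(x;\mu)$. If all $L_J$ are equal, then $G(x)=\sqrt L\,M(x;1)$.

Testing the optimality conditions of the two minimizers with $s=0$ gives

$$-\langle\nabla f(x),d_{\alpha\Gamma}(x)\rangle\ge\alpha M(x;\alpha)^2,\qquad -\langle\nabla f(x),d(x)\rangle\ge L\|d(x)\|^2. \tag{3.1}$$

The role of $\alpha$ is explained by a standard property of projections, cf. [4].

**Lemma 3.1.** If $0<\alpha\le\alpha'$, then $M(x;\alpha')\le M(x;\alpha)\le\frac{\alpha'}{\alpha}M(x;\alpha')$. The second inequality is an equality when no bound is active at $x+d_{\alpha\Gamma}(x)$.

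*Proof.* Let $s,s'$ be the two minimizers and $M,M'$ their norms. Adding their variational inequalities gives $\langle\alpha s-\alpha's',s'-s\rangle_\Gamma\ge0$. By the Cauchy–Schwarz inequality, $(M-M')(\alpha M-\alpha'M')\le0$, which is the first claim. If no bound is active at $x+s$, then $(\alpha/\alpha')s$ is feasible and satisfies the optimality conditions for $\alpha'$. ∎

In the rest of this section $a=\mathbf 1$. For $x\in P$ we abbreviate

$$c=\nabla f(x),\qquad u=x-e,\qquad v=g-x.$$

We view $F\in\mathbb R_+^{n\times n}$ as a flow that moves the amount $F_{ij}$ from variable $i$ to variable $j$.

**Definition 3.2.** A flow $F$ is *admissible* at $x$ if

$$F_{ij}\le\min\{u_i,v_j\}\ \text{ for all } i,j,\qquad F\mathbf 1\le\nu u,\qquad F^\top\mathbf 1\le\nu v.$$

Its gain and its cost are

$$\ell(F)=\sum_{i,j}(c_i-c_j)F_{ij},\qquad Q(F)=\max\Big\{2\sum_{i,j}F_{ij}^2,\ \frac{\|F\mathbf 1\|^2+\|F^\top\mathbf 1\|^2}{\nu}\Big\}.$$

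The *flow measure* is $\Psi(x)=\max\{\ell(F)-\frac L2Q(F): F\text{ admissible at }x\}$.

Note that $\ell(F)=-\langle c,F^\top\mathbf 1-F\mathbf 1\rangle$. A variable may carry $\nu$ times its capacity, but only by spreading the load over many arcs. The next two lemmas construct such flows.

**Lemma 3.3.** For $0\ne s\in S(x)$, let $\kappa(s)=\min\{\nu,\ \|s\|_1/(2\|s\|_\infty)\}$. Then $\kappa(s)\ge1$ and

$$\Psi(x)\ge\kappa(s)\Big(-\langle c,s\rangle-\frac L2\|s\|^2\Big).$$

*Proof.* Write $\kappa=\kappa(s)$ and $\sigma=\mathbf 1^\top s^+=\mathbf 1^\top s^-=\|s\|_1/2$. Since $\sigma\ge\|s\|_\infty$, we have $\kappa\ge1$.

Take $F=\kappa\,s^-(s^+)^\top/\sigma$. Then $F\mathbf 1=\kappa s^-$, $F^\top\mathbf 1=\kappa s^+$ and $F_{ij}\le\min\{s_i^-,s_j^+\}$. As $s^-\le u$ and $s^+\le v$, the flow is admissible, and $\ell(F)=-\kappa\langle c,s\rangle$. Moreover,

$$2\sum_{i,j}F_{ij}^2\le\sum_{i,j}F_{ij}(s_i^-+s_j^+)=\kappa\|s\|^2,$$

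and $\kappa^2\|s\|^2/\nu\le\kappa\|s\|^2$. Hence $Q(F)\le\kappa\|s\|^2$. ∎

Lemma 3.3 is weak when $s$ has a few dominant entries. Such entries can instead be routed through variables that are away from their bounds.

**Lemma 3.4.** Let $\delta>0$ and $G(x)\ge L\delta$. Suppose that $\min\{u_i,v_i\}\ge\delta$ for all $i$ in a set $R$ of size $r\ge1$. Then

$$\Psi(x)\ge\min\{r,\nu\}\,L\delta^2/100 .$$

*Proof.* The vector $s=\delta\,d(x)/\|d(x)\|$ lies in $S(x)$, and $-\langle c,s\rangle\ge L\delta^2$ by (3.1). Put $\zeta=\delta/\sqrt r$. Write $s=\hat s+\check s$, where $\hat s$ keeps the entries of absolute value greater than $\zeta$. Then $\|\hat s\|_1\le\delta^2/\zeta=r\zeta$, so $\theta=\mathbf 1^\top\hat s/r$ satisfies $|\theta|\le\zeta$. Define

$$y=\check s^-+(\zeta+\theta^-)\mathbf 1_R,\qquad z=\check s^++(\zeta+\theta^+)\mathbf 1_R .$$

The entries of $z-y=\check s+\theta\mathbf 1_R$ sum to zero. Thus $y$ and $z$ have a common sum $\sigma\ge r\zeta$. Their entries are at most $3\zeta$, and $y\le3u$, $z\le3v$. Consider

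$$F=\frac{\hat s^-\mathbf 1_R^\top}{r}+\frac{\mathbf 1_R(\hat s^+)^\top}{r}+\frac{yz^\top}{\sigma}.$$

This flow has the following properties.

- We have $F^\top\mathbf 1-F\mathbf 1=(\hat s-\theta\mathbf 1_R)+(z-y)=s$, so $\ell(F)\ge L\delta^2$.
- The $(i,j)$ entry of each of the first two terms is at most $\min\{u_i,v_j\}/r$, because $\|s\|_\infty\le\delta$. That of the third is at most $9\min\{u_i,v_j\}/r$.
- We have $F\mathbf 1\le s^-+3\zeta\mathbf 1_R\le4u$ and $F^\top\mathbf 1\le s^++3\zeta\mathbf 1_R\le4v$. Both marginals have norm at most $4\delta$.
- The three terms have Frobenius norms at most $\zeta$, $\zeta$ and $3\zeta$. The last bound follows from $\|y\|^2,\|z\|^2\le3\zeta\sigma$.

Let $t=\min\{r,\nu\}/50$. Then $tF$ is admissible and $Q(F)\le\max\{50\delta^2/r,\,32\delta^2/\nu\}\le\delta^2/t$. Therefore $\Psi(x)\ge tL\delta^2-\frac L2t\delta^2=tL\delta^2/2$. ∎

## 4 Convergence analysis of the $q$-RCCD algorithm

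We begin with an estimate for arbitrary $a$. In [7], each term of a conformal decomposition is assigned to one index set. We use it in every index set that contains the corresponding pair.

**Proposition 4.1.** For all $x\in P$ and $s\in S(x)$,

$$H(x)\ge p\Big(-\langle\nabla f(x),s\rangle-\frac12\min\{\nu\|s\|_\Gamma^2,\ L\|s\|^2\}\Big).$$

*Proof.* By [16], a vector $s$ with $a^\top s=0$ is a sum of vectors $s^{ij}$, indexed by the pairs $\{i,j\}$, with the following properties: $a^\top s^{ij}=0$, the vector $s^{ij}$ is supported on $\{i,j\}$, and each of its nonzero entries has the sign of the corresponding entry of $s$.

Put $s_J=\sum_{\{i,j\}\subseteq J}s^{ij}$, so that $E[s_J]=ps$. For $s_i\neq0$, the $i$th entry of $s_J$ is $\theta_{J,i}s_i$, where $0\le\theta_{J,i}\le1$, $E[\theta_{J,i}]=p$, and $\theta_{J,i}=0$ if $i\notin J$. The other entries vanish. Hence $s_J\in S_J(x)$, and

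$$E[L_J\theta_{J,i}^2]\le\min\Big\{\frac qn\Gamma_i,\ pL\Big\}=p\min\{\nu\Gamma_i,L\}.$$

Now insert $s_J$ into the definition of $H_J(x)$ and take expectations. ∎

This estimate ignores that a sampled variable has $q-1$ possible partners at once. The flow measure accounts for this, and it loses only a constant factor at any point.

**Proposition 4.2.** Let $a=\mathbf 1$ and $x\in P$. Then $H(x)\ge p\Psi(x)/6$. If $L_J=L$ for all $J$, then also $H(x)\le p\Psi(x)$.

*Proof.* Let $F$ attain $\Psi(x)$. Deleting the entries with $c_i\le c_j$ preserves admissibility, does not decrease $\ell$ and does not increase $Q$. So we may assume that these entries vanish, including the diagonal.

For distinct $i,j\in J$, and with the convention $0/0=0$, put

$$Y_{ij}=\sum_{l\in J\setminus\{i,j\}}\Big(\frac{F_{il}}{u_i}+\frac{F_{lj}}{v_j}\Big),\qquad F^J_{ij}=\frac{F_{ij}}{4+Y_{ij}}.$$

All other entries of $F^J$ are zero. Since $F_{ij}\le u_i$, we have $4+Y_{ij}\ge\sum_{l\in J}F_{il}/u_i$. Summing over $j$ gives $F^J\mathbf 1\le u$, and likewise $(F^J)^\top\mathbf 1\le v$. Therefore

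$$s_J=(F^J)^\top\mathbf 1-F^J\mathbf 1\in S_J(x).$$

Given $i,j\in J$, a third index lies in $J$ with probability $(q-2)/(n-2)\le1/\nu$. Admissibility thus gives $E[Y_{ij}\mid i,j\in J]\le2$. By Jensen's inequality, $E[F^J_{ij}]\ge pF_{ij}/6$. All arcs in use have positive gain, so

$$E[-\langle c,s_J\rangle]\ge p\,\ell(F)/6 .$$

The same probabilities give

$$E\sum_{i\in J}\Big(\sum_{j\in J}F_{ij}\Big)^2\le p\sum_{i,j}F_{ij}^2+\frac p\nu\|F\mathbf 1\|^2,$$

and similarly for columns. Since $F^J\le F/4$ and $\|s_J\|^2\le\|F^J\mathbf 1\|^2+\|(F^J)^\top\mathbf 1\|^2$, we get $E\|s_J\|^2\le pQ(F)/8$. Hence

$$H(x)\ge p\Big(\frac{\ell(F)}6-\frac L2\cdot\frac{Q(F)}8\Big)\ge\frac p6\Psi(x).$$

For the second claim, write $d_J=d_J(x)$. Let $F^J=d_J^-(d_J^+)^\top/\mathbf 1^\top d_J^+$, with $F^J=0$ if $d_J=0$, and put $F=E[F^J]/p$.

The entry $F^J_{ij}$ is at most $\min\{u_i,v_j\}$ and is nonzero with probability at most $p$. The marginals of $F^J$ are $d_J^-\le u$ and $d_J^+\le v$, and each of their entries is nonzero with probability at most $q/n=p\nu$. So $F$ is admissible. By the Cauchy–Schwarz inequality,

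$$2p\sum_{i,j}F_{ij}^2\le2E\sum_{i,j}(F^J_{ij})^2\le E\|d_J\|^2,\qquad p^2\big(\|F\mathbf 1\|^2+\|F^\top\mathbf 1\|^2\big)\le p\nu\,E\|d_J\|^2 .$$

Thus $pQ(F)\le E\|d_J\|^2$. Since $p\,\ell(F)=E[-\langle c,d_J\rangle]$, we conclude that $H(x)\le p(\ell(F)-\frac L2Q(F))\le p\Psi(x)$. ∎

We now derive the rates. The first theorem needs nothing beyond the hypotheses of (1.1).

**Theorem 4.3.** Under Assumption 1, the iterates of Algorithm 1 satisfy, for all $m\ge0$,

$$\min_{0\le j\le m}E\big[M(x^j;\nu)^2\big]\le\frac{2n\Delta}{q(m+1)}, \tag{4.1}$$

$$\min_{0\le j\le m}E\big[G(x^j)^2\big]\le\frac{n(n-1)}{q(q-1)}\cdot\frac{2L\Delta}{m+1}. \tag{4.2}$$

*Proof.* Apply Proposition 4.1 with $s=d_{\nu\Gamma}(x)$ and with $s=d(x)$. By (3.1),

$$H(x)\ge\frac{q}{2n}M(x;\nu)^2,\qquad H(x)\ge\frac{p}{2L}G(x)^2. \tag{4.3}$$

Both claims follow from (2.1). ∎

**Remark 4.4.** Since $\mu=\nu\binom{n-2}{q-2}$, Lemma 3.1 shows that (4.1) implies (1.1). Where no bound is active, the squared measure in (4.1) is exactly $\binom{n-2}{q-2}^2$ times that in (1.1). For $q=2$ the two inequalities coincide, and (4.2) is implicit in the proof of [11, Theorem 1]. The next two theorems improve on these bounds for $q=2$ as well.

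Let $D$ be the Euclidean diameter of $P$, and let $w=\max_i(g_i-e_i)$. Every $0\ne s\in S(x)$ satisfies $\|s\|^2\le\|s\|_1\|s\|_\infty$ and $\|s\|_\infty\le w$. Therefore

$$\kappa(s)\ge\min\{\nu,\ \|s\|^2/(2w^2)\}. \tag{4.4}$$

**Theorem 4.5.** Let Assumption 1 hold, $a=\mathbf 1$ and $\varepsilon>0$.

(i) For $r\ge1$, let $X_r$ be the set of $x\in P$ with $G(x)\ge\varepsilon$ that have at least $r$ variables at distance at least $\varepsilon/L$ from both bounds. Then

$$N(X_r)\le\frac{600L\Delta}{\varepsilon^2}\max\Big\{\frac nq,\ \frac1{pr}\Big\}.$$

(ii) Without any condition on the iterates,

$$N(\{G\ge\varepsilon\})\le\frac{12L\Delta}{\varepsilon^2}\max\Big\{\frac nq,\ \frac{2L^2w^2}{p\,\varepsilon^2}\Big\}.$$

*Proof.* Lemma 3.4 with $\delta=\varepsilon/L$ gives $\Psi\ge\min\{r,\nu\}\varepsilon^2/(100L)$ on $X_r$. If $G(x)\ge\varepsilon$, then Lemma 3.3 with $s=d(x)$, together with (3.1) and (4.4), gives

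$$\Psi(x)\ge\min\Big\{\nu,\frac{\varepsilon^2}{2L^2w^2}\Big\}\frac{\varepsilon^2}{2L}.$$

Apply Proposition 4.2 and (2.2), and use $p\nu=q/n$. ∎

Thus the factor $n/q$ of (1.1) is valid for the undamped measure $G$ as soon as $r\ge\nu$ or $\varepsilon\ge Lw\sqrt{2\nu}$.

**Theorem 4.6.** Let Assumption 1 hold, $a=\mathbf 1$, and $K=\max\{nD^2/q,\ 2w^2/p\}$. For every $\varepsilon>0$,

$$N(\{\widetilde M\ge\varepsilon\})\le12\Delta\max\Big\{\frac{LK}{\varepsilon^2},\ \frac1{p\varepsilon}\Big\}.$$

For $\varepsilon\le2Lw^2$, the right-hand side equals $12KL\Delta/\varepsilon^2$.

*Proof.* Let $\widetilde M(x)\ge\varepsilon$, and choose $s\in S(x)$ with $-\langle c,s\rangle\ge\varepsilon$. Apply Lemma 3.3 to $ts$ with $t=\min\{1,\varepsilon/(L\|s\|^2)\}$. As $\kappa(ts)=\kappa(s)$,

$$\Psi(x)\ge\frac{\kappa(s)}2\min\Big\{\varepsilon,\frac{\varepsilon^2}{L\|s\|^2}\Big\}.$$

We have $\kappa(s)\ge1$, and (4.4) gives $\|s\|^2/(p\kappa(s))\le K$. Proposition 4.2 now yields $H(x)\ge\frac1{12}\min\{p\varepsilon,\ \varepsilon^2/(LK)\}$, and (2.2) completes the proof. ∎

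**Remark 4.7.** The same argument with Proposition 4.1 gives $D^2/p$ in place of $K$. On the unit box with $D^2$ of order $n$, Theorem 4.6 reduces this factor from order $n^3/q^2$ to order $n^2/q$.

**Remark 4.8.** Suppose that all $a_i\ne0$, and pass to the variables $a_ix_i$. Then $H$ is at least the expected model decrease of the rescaled problem with the constant $L/\min_ia_i^2$. So Theorems 4.5 and 4.6 hold with this constant, and with $G$, $D$, $w$ and distances taken in the new variables. For $a_i=\pm1$ nothing changes.

## 5 Worst-case instances

### 5.1 A linear objective

**Proposition 5.1.** Fix $2\le q<n$. The constant $2$ in (4.2) cannot be replaced by a number below $1$. The parameter $\nu$ in (4.1) cannot be replaced by any $\alpha<\nu/\sqrt2$.

*Proof.* Let $T$ be a large integer, $a=\mathbf 1$ and $b=0$. Take $x_1,x_2\in[-T,T]$ and $x_i\in[0,1]$ for $i\ge3$. Let

$$f(x)=x_1-x_2+2\sum_{i\ge3}x_i,\qquad x^0=0,\qquad\Delta=2T.$$

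Put $L_J=1$ if $\{1,2\}\subseteq J$, and $L_J=\delta\in(0,1]$ otherwise. Then $L=1$ and $\Gamma_1=\Gamma_2=1/\nu+\delta(1-1/\nu)$.

The iterates have the form $(-l,l,0,\dots,0)$. Until $l=T$, the number $l$ increases by one exactly when $\{1,2\}\subseteq J_m$. While $T-l\ge\max\{1,1/(\alpha\Gamma_1)\}$, we have $G^2=2$ and $M(\cdot\,;\alpha)^2=2/(\alpha^2\Gamma_1)$. By Chebyshev's inequality, this condition holds up to iteration $m=\lfloor(T-T^{2/3})/p\rfloor$ with probability tending to one as $T\to\infty$. Consequently,

$$\frac{m+1}{\Delta}\min_{j\le m}E[G(x^j)^2]\to\frac1p,\qquad \frac{m+1}{\Delta}\min_{j\le m}E[M(x^j;\alpha)^2]\to\frac1{p\alpha^2\Gamma_1}.$$

As $\delta\to0$, the last limit tends to $(n/q)(\nu/\alpha)^2$. ∎

### 5.2 The feasible set of the densest $k$-subgraph relaxation

The previous example lets the box grow. We now fix the feasible set

$$P_{n,k}=\{x\in[0,1]^n:\mathbf 1^\top x=k\},\qquad k\in\mathbb N,\quad 1\le k\le n/2,$$

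for which $D^2=2k$ and $w=1$. For $k=1$ this is the simplex of the eigenvalue complementarity problem studied in [7]. The objective will be a long, narrow valley of small slope, folded into $P_{n,k}$. We use two known results.

**(A)** (Assouad [1].) There are an integer $n_0\ge4$, a constant $C_0$ and a map $\phi:\mathbb R\to\mathbb R^{n_0-3}$ with $\phi(0)=0$ and

$$|t-t'|^{1/2}\le\|\phi(t)-\phi(t')\|\le C_0|t-t'|^{1/2}\qquad\text{for all } t,t'.$$

**(W)** (The dimension-free Whitney extension theorem, see Wells [19] and [2].) Let $U$ be a subset of a Euclidean space $V$. Suppose that $\Phi:U\to\mathbb R$ and $\Xi:U\to V$ satisfy, for all $y,y'\in U$,

$$\|\Xi(y')-\Xi(y)\|\le C\|y'-y\|,\qquad|\Phi(y')-\Phi(y)-\langle\Xi(y),y'-y\rangle|\le C\|y'-y\|^2 .$$

Then $\Phi$ has a differentiable extension to $V$ whose gradient equals $\Xi$ on $U$ and has Lipschitz constant at most an absolute multiple of $C$.

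**Lemma 5.2.** There is an absolute constant $C_1\ge1$ with the following property. Let $W\subseteq V$ be Euclidean spaces with $\dim W=n_0-1$, and let $\eta>0$ be sufficiently small. Then there are a smooth curve $\gamma:\mathbb R\to W$ and a function $\Phi:V\to\mathbb R$ with $C_1$-Lipschitz gradient such that:

(i) $\|\gamma(t)\|\le C_0+2$ for $0\le t\le1/\eta$.

(ii) Each $y$ in the tube $U=\{y:\operatorname{dist}(y,\gamma)\le\sqrt\eta/10\}$ has a unique nearest point $\gamma(t(y))$. On $U$, the function $t(\cdot)$ is smooth, its Hessian is bounded by an absolute constant, and $\nabla t$ is a positive multiple of $\gamma'(t(y))$ with $1/3\le\|\nabla t\|\le2$.

(iii) With $z(y)=y-\gamma(t(y))$, we have on $U$

$$\Phi=\tfrac12\|z\|^2-\eta t,\qquad\nabla\Phi=z-\eta\nabla t,\qquad z\perp\nabla t .$$

*Proof.* Convolve $\phi$ with a fixed smooth probability density of small support. This gives a smooth $\tilde\phi$ with $\|\tilde\phi-\phi\|\le1/4$. Its first three derivatives are bounded, because $\phi$ is uniformly Hölder continuous. In orthonormal coordinates of $W$, put

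$$\gamma(t)=(\cos t,\ \sin t,\ \sqrt\eta\,\tilde\phi(t)).$$

For small $\eta$, (i) holds, $\|\gamma'\|\ge1$, and the first three derivatives of $\gamma$ have norm at most $2$. Moreover,

$$\|\gamma(t)-\gamma(t')\|\ge\begin{cases}\frac12|t-t'|,&|t-t'|\le1,\\[2pt] \frac12\sqrt{\eta|t-t'|},&|t-t'|\ge1.\end{cases} \tag{5.1}$$

Let $\rho=\sqrt\eta/10$ and $\operatorname{dist}(y,\gamma)<2\rho$. By (5.1) a nearest point exists. Two nearest points are less than $4\rho<\sqrt\eta/2$ apart, so their parameters differ by at most $8\rho$. Between these parameters $\|y-\gamma\|\le18\rho$, and the second derivative of $\frac12\|y-\gamma(\cdot)\|^2$ is at least $1-36\rho>0$. Hence the nearest point is unique.

The implicit function theorem, applied to $\langle y-\gamma(t),\gamma'(t)\rangle=0$, gives

$$\nabla t=\frac{\gamma'}{\|\gamma'\|^2-\langle z,\gamma''\rangle}.$$

This proves (ii), even on the open tube of radius $2\rho$. Define $\Phi=\frac12\|z\|^2-\eta t$ on that tube. Then (iii) holds there, and the Hessian of $\Phi$ is bounded by an absolute constant.

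It remains to check the hypotheses of (W) on $U$ for $\Xi=\nabla\Phi$, with an absolute $C$. Let $y,y'\in U$ and $\delta=\|y-y'\|$. If $\delta<\rho$, the segment $[y,y']$ lies in the larger tube, and the Hessian bound applies.

If $\delta\ge\rho$, then $\|z\|\le\delta$ and $\|\nabla\Phi\|\le\rho+2\eta\le2\delta$ at both points. Their nearest points are at most $3\delta$ apart, so (5.1) gives

$$\eta|t(y)-t(y')|\le\max\{\eta,36\delta^2\}\le100\delta^2 .$$

Both hypotheses follow from the triangle inequality, and (W) extends $\Phi$ from $U$ to $V$. ∎

**Theorem 5.3.** There is an absolute constant $c_0>0$ with the following property. Let $2\le q<n$ and $k\le n/2$. Let $\beta$ be an integer with $1\le\beta\le\min\{k,n/(2n_0)\}$, and put $r=n_0\beta$. Let $L>0$ and $0<\Delta\le Lr$.

For every sufficiently small $\varepsilon>0$ there are a function $f$ with $L$-Lipschitz gradient and a point $x^0\in P_{n,k}$ with $f(x^0)-f^*\le\Delta$ for which Algorithm 1, run with $L_J=L$, behaves as follows. With probability at least $1/2$, every iterate $x^m$ with

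$$m\le c_0\frac{L\Delta}{\varepsilon^2}\max\Big\{\frac nq,\frac1{pr}\Big\}$$

lies in the set $X_r$ of Theorem 4.5 and satisfies $\widetilde M(x^m)\ge\sqrt\beta\,\varepsilon$.

*Proof.* **The instance.** Partition $[n]$ into sets $R$, $I_1$ and $I_0$, where $R$ consists of $n_0$ groups of size $\beta$ and $|I_1|=k-\beta$. For $I\subseteq[n]$, let $\Pi_I$ be the orthogonal projector onto the zero-sum vectors supported on $I$. Let $V$ be the range of $\Pi_R$, and let $W\subseteq V$ consist of the vectors that are constant on each group. Then $\dim W=n_0-1$, and $\|y\|_\infty\le\|y\|/\sqrt\beta$ for $y\in W$. Put

$$\bar x=\frac{\mathbf 1_R}{n_0}+\mathbf 1_{I_1},\qquad\lambda=\frac{\sqrt\beta}{8n_0(C_0+2)},\qquad h=\frac{\Delta}{C_1Lr},\qquad\eta=\frac{6n_0\varepsilon}{hL\lambda}.$$

Note that $h\le1/C_1\le1$. Of these quantities only $\eta$ depends on $\varepsilon$, and we take it as small as needed. With $\gamma$ and $\Phi$ from Lemma 5.2, define

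$$f(x)=hL\lambda^2\,\Phi(\Pi_Rx/\lambda)+L(\mathbf 1_{I_0}-\mathbf 1_{I_1})^\top x,\qquad x^0=\bar x+\lambda\gamma(0).$$

The gradient of $f$ has Lipschitz constant at most $hLC_1\le L$. The point $x^0$ lies in $P_{n,k}$ and minimizes the linear term there. Also, $\|\Pi_R(x-x^0)\|^2\le r$ on $P_{n,k}$, and $\|\nabla\Phi(\gamma(0))\|\le2\eta$. Hence

$$f(x^0)-f^*\le2hL\lambda\eta\sqrt r+\tfrac12hLC_1r\le\Delta .$$

**Good points.** Call $y\in U$ *good* if $\|z(y)\|\le\eta^{2/3}$ and $0\le t(y)\le1/\eta$. Let $y$ be good and $x=\bar x+\lambda y$. By Lemma 5.2(i), $|x_i-1/n_0|\le1/(4n_0)$ for $i\in R$.

On $R$, the gradient of $f$ equals $hL\lambda\nabla\Phi(y)$, which tends to zero uniformly with $\eta$. On $I_0$ and $I_1$ it equals $L$ and $-L$, respectively. Therefore

$$d_J(x)=-h\lambda\,\Pi_{J\cap R}\nabla\Phi(y).$$

Indeed, this step is feasible. It makes the model gradient constant on $J\cap R$, with a value in $[-L,L]$, so the optimality conditions also hold on $I_0$ and $I_1$. The next iterate is thus $\bar x+\lambda y^{\rm new}$, where

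$$y^{\rm new}=y-h\,\Pi_{J\cap R}(z-\eta\nabla t). \tag{5.2}$$

The same computation with $J=[n]$ gives

$$G(x)=hL\lambda\|\nabla\Phi(y)\|\ge hL\lambda\eta/3\ge\varepsilon,$$

so $x\in X_r$. The vector $s=\frac{\sqrt\beta}{2n_0}\nabla t/\|\nabla t\|$ lies in $W$ and has $\|s\|_\infty\le1/(2n_0)$. Hence $s\in S(x)$, and

$$\widetilde M(x)\ge-\langle\nabla f(x),s\rangle\ge\sqrt\beta\,hL\lambda\eta/(6n_0)=\sqrt\beta\,\varepsilon .$$

It remains to show that the iterates stay good for long enough.

**The dynamics.** The matrix $E[\Pi_{J\cap R}]$ is invariant under permutations of $R$ and annihilates $\mathbf 1_R$. It therefore equals $\omega\Pi_R$, and taking traces gives

$$\omega=\frac{E[(|J\cap R|-1)^+]}{r-1}>0.$$

For integers $0\le j\le r$ we have $(j-1)^+\le\min\{j(r-1)/r,\binom j2\}$. Thus

$$\omega\le\min\{q/n,\ pr/2\}. \tag{5.3}$$

Write $x^m=\bar x+\lambda y^m$ up to the first index $\tau$ for which $y^\tau$ is not good. A step (5.2) from a good point has length at most $2\eta^{2/3}$, so the segment it traverses lies in $U$. Hence $t_m=t(y^m)$ and $z_m=z(y^m)$ are defined for $m\le\tau$. Since $f$ does not increase, $-\eta t_m\le\Phi(y^m)\le\Phi(y^0)=0$, and so $t_m\ge0$. Put

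$$m^*=\lfloor1/(20h\omega\eta^2)\rfloor .$$

We first bound the motion along the curve. For $m<\tau$, Taylor's formula, (5.2) and $z\perp\nabla t$ give

$$E[t_{m+1}-t_m\mid y^0,\dots,y^m]=h\omega\eta\|\nabla t\|^2+O(\eta^{4/3})\le5h\omega\eta .$$

So $E[t_{\min\{m^*,\tau\}}]\le1/(4\eta)$. By Markov's inequality, $t_{\min\{m^*,\tau\}}>1/\eta$ has probability at most $1/4$.

We next bound the distance from the curve. For $m<\tau$,

$$\|z_{m+1}\|\le\|y^{m+1}-\gamma(t_m)\|\le\|z_m-h\Pi_{J_m\cap R}z_m\|+2\eta .$$

For $z\in V$ we have $\|z-h\Pi_{J\cap R}z\|^2\le\|z\|^2-h\|\Pi_{J\cap R}z\|^2$, and hence

$$E\|z-h\Pi_{J\cap R}z\|^8\le\|z\|^6\,E\|z-h\Pi_{J\cap R}z\|^2\le(1-h\omega)\|z\|^8 .$$

Let $B_m=\big(E[\|z_m\|^8;\ m\le\tau]\big)^{1/8}$. Then $B_0=0$, and Minkowski's inequality gives $B_{m+1}\le(1-h\omega)^{1/8}B_m+2\eta$. Therefore $B_m\le16\eta/(h\omega)$. By Markov's inequality and a union bound, the probability that $\|z_m\|>\eta^{2/3}$ for some $m\le\min\{m^*,\tau\}$ is at most

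$$m^*\Big(\frac{16\eta^{1/3}}{h\omega}\Big)^8\le\frac{16^8\,\eta^{2/3}}{20(h\omega)^9}.$$

This is below $1/4$ for small $\eta$.

Thus $\tau>m^*$ with probability at least $1/2$. Finally,

$$\frac1{20h\omega\eta^2}=\frac{\lambda^2}{720\,n_0^2C_1r}\cdot\frac{L\Delta}{\omega\varepsilon^2},$$

and $\lambda^2/r$ is an absolute constant. The theorem follows from (5.3). ∎

Theorem 5.3 matches Theorem 4.5(i) for the stated values of $r$. It also gives the exact worst-case orders below, where $\asymp$ denotes equality up to absolute constant factors.

**Corollary 5.4.** Let $n\ge2n_0$, $2\le q<n$ and $1\le k\le n/2$. Run Algorithm 1 on $P_{n,k}$ with $L_J=L$. Let $T_G$ and $T_{\widetilde M}$ be the suprema of the expected numbers of iterations needed to reach $G<\varepsilon$ and $\widetilde M<\varepsilon$, respectively. The suprema range over all $f$ satisfying Assumption 1 and all $x^0$ with $f(x^0)-f^*\le\Delta$. For all sufficiently small $\varepsilon$,

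$$T_G\asymp\frac{n^2}{q^2}\cdot\frac{L\Delta}{\varepsilon^2}\quad(0<\Delta\le L),\qquad T_{\widetilde M}\asymp\Big(\frac{nk}q+\frac{n^2}{q^2}\Big)\frac{L\Delta}{\varepsilon^2}\quad(0<\Delta\le Lk/2).$$

*Proof.* The upper bounds follow from (2.2) with (4.3), and from Theorem 4.6. For the first lower bound, take $\beta=1$ in Theorem 5.3. For the second, take $\beta=\min\{k,\lfloor n/(2n_0)\rfloor\}$, so that $r=n_0\beta\ge k/2$, and replace $\varepsilon$ by $\varepsilon/\sqrt\beta$. ∎

## 6 Conclusions

We have shown that the rate of [7] holds with the damping factor $(n-1)/(q-1)$ instead of $\binom{n-1}{q-1}$, and that this is essentially best possible. For a sum constraint, the flow measure describes the expected model decrease at every point and leads to the sharper Theorems 4.5 and 4.6.

By Corollary 5.4, for fixed $L$ the worst-case iteration count for the Frank–Wolfe gap on $P_{n,k}$ decreases quadratically in $q$ up to $q\approx n/k$, and linearly thereafter. The lower bounds of Section 5.2 use general smooth objectives and an accuracy that is small in terms of the other parameters. We do not know whether quadratic objectives attain them.

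## References

1. P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 1983.
2. D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.* 274, 2018.
3. A. Beck. The 2-coordinate descent method for solving double-sided simplex constrained minimization problems. *J. Optim. Theory Appl.* 162, 2014.
4. P. H. Calamai, J. J. Moré. Projected gradient methods for linearly constrained problems. *Math. Program.* 39, 1987.
5. C. Chekuri, J. Vondrák, R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.* 43, 2014.
6. A. Cristofari. An almost cyclic 2-coordinate descent method for singly linearly constrained problems. *Comput. Optim. Appl.* 73, 2019.
7. A. Ghaffari-Hadigheh, L. Sinjorgo, R. Sotirov. On convergence of a $q$-random coordinate constrained algorithm for non-convex problems. arXiv preprint, October 2022.
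8. J. Lee, S. Yun. Linear convergence and cycle complexity of safeguarded almost cyclic two-coordinate descent under quadratic growth. arXiv:2612.43460.
9. N. List, H. U. Simon. General polynomial time decomposition algorithms. *J. Mach. Learn. Res.* 8, 2007.
10. I. Necoara, Yu. Nesterov, F. Glineur. Random block coordinate descent methods for linearly constrained optimization over networks. *J. Optim. Theory Appl.* 173, 2017.
11. I. Necoara, A. Patrascu. A random coordinate descent algorithm for optimization problems with composite objective function and linear coupled constraints. *Comput. Optim. Appl.* 57, 2014.
12. Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.* 22, 2012.
13. A. Patrascu, I. Necoara. Efficient random coordinate descent algorithms for large-scale structured nonconvex optimization. *J. Global Optim.* 61, 2015.
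14. A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington, J. She. Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169.
15. P. Richtárik, M. Takáč. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. *Math. Program.* 144, 2014.
16. R. T. Rockafellar. The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and its Applications*, 1969.
17. P. Tseng, S. Yun. Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization. *J. Optim. Theory Appl.* 140, 2009.
18. S. A. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.* 3, 1993.
19. J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.* 8, 1973.
20. H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.
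21. Z. Yuan, G. Yuan, L. Sun. Block coordinate descent methods for structured nonconvex optimization with nonseparable constraints: optimality conditions and global convergence. arXiv:2412.05918.
22. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
23. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.
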